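# The Critical Rationality for Decentralized Learning of Generalized Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Generalized Quantal Response Equilibrium (GQRE), each agent maximizes $\lambda$ times its expected payoff minus a divergence of its own choosing. We determine which choices make this equilibrium efficiently learnable in *every* general-sum game with a fixed number of agents and $n$ actions each. Every convex divergence that is invariant under relabeling and cloning of actions has a critical rationality $\lambda_c$. It is $\infty$ for logit response, $1$ for total variation, $1/2$ for squared Hellinger distance, and $\alpha/(1-\alpha)$ for Rényi divergence.

When all agents are below their thresholds, we give a decentralized algorithm that reaches and then keeps an $\epsilon$-GQRE from bandit feedback alone, with no assumption on the game. Its number of policy updates does not depend on $n$, and its number of plays is linear in $n$. For the standard smooth divergences, both are polynomial in $1/\epsilon$. The threshold is sharp. With two agents above it, constant accuracy requires $n^{2-o(1)}$ plays. For the standard divergences, a single agent above it makes inverse-polynomial accuracy PPAD-hard.

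## 1 Introduction

People, simple programs and powerful AI systems now meet in the same markets and on the same platforms. They differ in how sharply they optimize, and none of them knows the payoffs or habits of the others. An equilibrium is a useful prediction for such a population only if its members can find it in reasonable time. Nash Equilibrium (NE) fails this test. It is hard to compute (Chen et al., 2009; Rubinstein, 2016), and two players must explore almost their whole payoff table to approximate it (Göös and Rubinstein, 2018). One hopes that bounded rationality, as in Quantal Response Equilibrium (McKelvey and Palfrey, 1995), removes this obstacle.

Zhao et al. (2026) pursue this hope through GQRE, in which agent $i$ privately selects a rationality level $\lambda_i$ and a convex penalty $f_i$. They analyze a decentralized Frank–Wolfe method with bandit feedback, assuming that the regularized game is strictly monotone. This assumption forces the equilibrium to be unique, and they observe that without it their method can fail, for instance in the game of Jordan (1993). The basic question therefore remains: which kinds of bounded rationality make equilibrium learnable, whatever the game?

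In this paper we show that the answer depends on one property of each agent separately. Call an agent *diffuse* if a vanishing fraction of its actions has a vanishing effect on its regularized value. Otherwise the agent *condenses*: it is willing to put constant probability on a tiny set of actions. Condensation begins at a critical rationality $\lambda_c(f)$. Inside a tiny set, a condensing agent acts as if perfectly rational, and two such agents can be made to play an arbitrary bimatrix game there. Among diffuse agents, only boundedly many directions of each agent's payoff vector react strongly to the others. An agent can discover these directions from its own payoffs, search over them at random, and simply track its observations in all other directions.

For the standard smooth divergences (Example 2.1), the result is the following classification.

| Agents with $\lambda_i>\lambda_c(f_i)$ | Complexity of $\epsilon$-GQRE |
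|---|---|
| None | Decentralized learning with $n\cdot\mathrm{poly}(1/\epsilon)$ plays, in polynomial time |
| One | Time $n^{O(1/\epsilon^2)}$, but PPAD-hard for $\epsilon=1/\mathrm{poly}(n)$ |
| Two or more | As hard as two-player NE, already for constant $\epsilon$ |

Our contributions are thus: (i) a critical rationality for every divergence, with explicit values (Lemma 2.1 and Proposition 2.1); (ii) a payoff-based algorithm with a last-iterate guarantee in all general-sum games below the threshold (Theorem 3.1); (iii) an unconditional lower bound above it (Theorem 4.1); and (iv) the classification of mixed populations in the table (Theorem 4.2).

Throughout, the number of agents and their behaviors are fixed while the game varies. The degree of our polynomial in $1/\epsilon$ grows quickly with $N$ and $\lambda$, so the algorithm establishes tractability and is not a practical replacement for first-order methods in monotone games.

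**Related Work.** Efficient learning of quantal equilibria is known under monotonicity (Zhao et al., 2026), in zero-sum games (Sokota et al., 2022), and for a risk-averse variant (Mazumdar et al., 2024). Wang (2026) studies spectral thresholds for logit fixed points. Our threshold is of a different kind, and for logit response it is infinite.

The closest work is that of Daskalakis et al. (2023) on smooth NE, in which strategies have bounded density. The idea that bounded density yields tractability is theirs. For constant accuracy they give centralized algorithms, running in polynomial time for strong equilibria and constant time for weak ones. For inverse-polynomial accuracy they prove PPAD-hardness. We identify exactly which divergences behave like a density bound, remove the central algorithm, and obtain polynomial dependence on $1/\epsilon$ for the standard divergences. Deligkas et al. (2020) give a quasi-polynomial scheme for two-player games with Lipschitz penalties.

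Random search with a private test goes back to Foster and Young (2006) and Germano and Lugosi (2007), who search the entire strategy space. Our two agent states follow Young (2009), and our argument that enlarges the set of searching agents resembles that of Yongacoglu et al. (2024). Splitting off the directions in which an iteration fails to contract is the idea of the recursive projection method (Shroff and Keller, 1993). We count those directions by an energy argument in the spirit of Frieze and Kannan (1999). The new point is that agents who cannot observe one another can carry out this splitting, with a bound that holds for all games and all $n$. Finally, diffuseness is a bounded-range version of the Lebesgue property of risk measures (Jouini et al., 2006).

## 2 Critical Rationality of a Generalized Quantal Response

**Notation.** There are $N\ge2$ agents, each with action set $[n]$ and payoff $u_i:[n]^N\to[0,1]$. The payoff vector of agent $i$ at a mixed profile $\boldsymbol\pi$ is $v_i(\boldsymbol\pi)=(u_i(a,\pi_{-i}))_{a\in[n]}$. The *density* of a strategy $\pi$ is $p=n\pi$. For functions on a finite set, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm under the *uniform probability measure*. Thus $\pi\cdot v=\langle p,v\rangle$, and $\|v\|\le1$ for $v\in[0,1]^n$.

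**Generalized quantal response.** For a penalty $f$ and $\lambda>0$, the agent's value is
$$\Phi(v)=\max_\pi\ \lambda\,\pi\cdot v-f(\pi).$$

**Definition 2.1 ($\epsilon$-GQRE; Zhao et al., 2026).** A strategy $\pi$ is an *$\epsilon$-response* to $v$ if $\lambda\,\pi\cdot v-f(\pi)\ge\Phi(v)-\epsilon$. A $0$-response is called a *response*. A profile $\boldsymbol\pi$ is an $\epsilon$-GQRE if each $\pi_i$ is an $\epsilon$-response to $v_i(\boldsymbol\pi)$ under $(\lambda_i,f_i)$.

To let $n$ grow, we need penalties that are defined consistently for all $n$.

**Definition 2.2 (Divergence).** A *divergence* assigns to each $n$ a lower semicontinuous convex function $f:\Delta([n])\to[0,\infty]$ that vanishes at the uniform strategy. Its value must be unchanged by permuting the actions, and by *cloning*, which splits every action into the same number of copies that share its probability equally.

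**Example 2.1 (Divergences).**

1. The $\phi$-divergence is $\frac1n\sum_a\phi(p(a))$, where $\phi$ is convex and continuous on $[0,\infty)$ and $\phi(1)=0$.
2. The Rényi divergence of order $\alpha\in(0,1)$ is $-\frac1{1-\alpha}\log Z(p)$, where $Z(p)=\frac1n\sum_ap(a)^\alpha$.
3. The penalty equal to $0$ if $p\le1/\sigma$ and $\infty$ otherwise gives the strong $\sigma$-smooth NE of Daskalakis et al. (2023).

We call the following divergences, and their positive multiples, *standard*: KL, Jensen–Shannon, Rényi, and the $\alpha$-divergences $\phi(t)=\frac{t^\alpha-1}{\alpha(\alpha-1)}$ with $\alpha\in(0,1)\cup(1,2]$. They include $\chi^2$ and squared Hellinger distance. A positive multiple only rescales $\lambda$ and $\epsilon$.

**Definition 2.3 (Diffuse and condensing agents).** Let $\omega(s)$ be the supremum of $|\Phi(v)-\Phi(v')|$ over all $n$ and all $v,v'\in[0,1]^n$ that differ in at most $sn$ coordinates. The agent $(\lambda,f)$ is *diffuse* if $\omega(s)\to0$ as $s\to0$. Otherwise it *condenses*.

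Lowering $\lambda$ is the same as shrinking the range of $v$, so it preserves diffuseness. Hence there is a *critical rationality* $\lambda_c(f)\in[0,\infty]$, with the agent diffuse below it and condensing above it. The next lemma describes the responses on each side. A clone of a payoff vector repeats every entry consecutively, the same number of times.

**Lemma 2.1 (Structure of responses).**

1. If the agent is diffuse, then for every $\epsilon>0$ there is a $B$, independent of $n$, such that every $v\in[0,1]^n$ has an $\epsilon$-response with density at most $B$.
2. If the agent condenses, there are $\zeta,\epsilon_0>0$, a rational $\beta\in(0,1)$ and a rational vector $b\in[0,1]^d$ such that every $\epsilon\in(0,\epsilon_0]$ admits an $s>0$ with the following property. Let $d$ divide $n$, and let $S=[m]$ with $1\le m\le sn$. Suppose $v\in[0,1]^n$ agrees with the clone of $b$ outside $S$ and takes values in $[1-\beta,1]$ on $S$. Then every $\epsilon$-response $\pi$ to $v$ satisfies
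$$\pi(S)\ge\zeta,\qquad \lambda\sum_{a\in S}\pi(a)\Big(\max_Sv-v(a)\Big)\le2\epsilon.\tag{1}$$

The proof is in Appendix E. We analyze our algorithm under the following condition, which concerns each agent alone and does not involve the game.

**Assumption 2.1 ($L$-regular responses).** Each agent $i$ has a unique response to every $v\in[0,1]^n$. Its density $R_i(v)$ satisfies $\|R_i(v)\|\le L$ and $\|R_i(v)-R_i(v')\|\le L\|v-v'\|$.

We extend $R_i$ to $\mathbb R^n$ by first clipping each coordinate to $[0,1]$. Both bounds remain true.

**Proposition 2.1 (Thresholds).** A $\phi$-divergence has $\lambda_c=\phi'(\infty)-\phi'_-(1)$, where $\phi'_-$ is the left derivative. The Rényi divergence has $\lambda_c=\alpha/(1-\alpha)$. If all $f_i$ are standard and $\lambda_i<\lambda_c(f_i)$, then Assumption 2.1 holds with $L$ independent of $n$.

The proof is in Appendix D, which also treats the Wasserstein penalty. It gives these values.

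| Divergence | $\lambda_c$ |
|---|---|
| KL (logit), $\chi^2$, $\alpha$-divergence with $\alpha>1$ | $\infty$ |
| $\alpha$-divergence with $\alpha<1$ | $1/(1-\alpha)$ |
| Rényi of order $\alpha$ | $\alpha/(1-\alpha)$ |
| Total variation | $1$ |
| Squared Hellinger, $\phi(t)=1-\sqrt t$ | $1/2$ |
| Jensen–Shannon | $(\log2)/2$ |
| No penalty (NE) | $0$ |

## 3 Computing a GQRE Below the Threshold

**Bandit feedback.** We use the simulator of Zhao et al. (2026). Each agent submits a strategy $\tilde\pi_i$, and the game is played $M$ times independently. Agent $i$ learns only the total payoff $U_i(a)$ earned with each of its own actions. It forms their estimate
$$\hat v_i(a)=\frac{U_i(a)}{M\tilde\pi_i(a)}.\tag{2}$$
The agents share a clock and the parameters below. They exchange no messages, share no randomness, and do not see each other's actions.

**Algorithm Design.** Agent $i$ responds to a belief $w_i\in\mathbb R^n$ about its payoff vector. Play is in equilibrium when every belief is correct. The agent keeps a subspace $E_i$, initially $\{0\}$, and writes $w_i=z_i+y_i$ with $z_i\in E_i$ and $y_i\perp E_i$. Let $P_i$ and $Q_i$ be the orthogonal projections onto $E_i$ and $E_i^\perp$.

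The part $z_i$ is a guess, held fixed for an epoch. The part $y_i$ tracks the observed payoffs, using steps whose maximum length halves each time. Because all agents obey the same schedule, each knows that the others have moved very little. So if an agent needs a longer step than the schedule allows, it has found a direction in which its payoffs react strongly to the others. It can then add that direction to $E_i$.

For $\tau,\delta\in(0,\frac12]$, set
$$\Lambda=NL^{N-1},\qquad J=\lceil\log_2(4/\tau)\rceil,\qquad r_t=2^{1-t},\qquad\Gamma=(2\Lambda)^{J+1},$$
and for epoch $k$,
$$\tau_k=\Big(2-\frac1k\Big)\tau,\quad\nu_k=\frac{\tau}{4\Gamma k(k+1)},\quad\theta_k=\frac{\nu_k}{2N},\quad M_k=\Big\lceil\frac{16Nn(J+1)k(k+1)}{\delta\,\nu_k^3}\Big\rceil.$$

**Algorithm 1. Guess-and-track learning with bandit feedback (agent $i$).**

Start with $E_i=\{0\}$, in the state *searching*. In each epoch $k=1,2,\dots$:

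1. If searching, draw $z_i$ uniformly from the unit ball of $E_i$. If *content*, keep $z_i$. Set $y_i^0=0$.
2. For $t=0,\dots,J$:
   - Set $w_i^t=z_i+y_i^t$.
   - Submit the strategy with density $(1-\theta_k)R_i(w_i^t)+\theta_k$ for $M_k$ plays, and form $\hat v_i^t$ by (2).
   - Set $d_i^t=Q_i\hat v_i^t-y_i^t$ and $y_i^{t+1}=y_i^t+\min\{1,\,r_t/\|d_i^t\|\}\,d_i^t$.
3. Report $\pi_i(k)=R_i(w_i^J)/n$.
4. If $\|\hat v_i^J-w_i^J\|\le\tau_k$, the agent *passes*. A searching agent that passes becomes content with probability $\frac12$.
5. Otherwise the agent *fails* and becomes searching. If it fails and $\|d_i^t\|>r_t$ for some $t$, it takes the first such $t$ and replaces $E_i$ by $E_i+\mathbb Rd_i^t$.

**Theorem 3.1 (Last-iterate guarantee in all games).** Suppose Assumption 2.1 holds, and let $\bar\lambda=\max_i\lambda_i$. There is an exponent $c=O(N^2\Lambda^2\log\Lambda)$ and an epoch $k^*\le\tau^{-c}\log(1/\delta)$ such that, in every game, with probability at least $1-\delta$,
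$$\boldsymbol\pi(k)\ \text{ is a }\ 9\bar\lambda L\tau^2\text{-GQRE for all }k\ge k^*.$$
The first $k^*$ epochs use at most $n(\tau\delta)^{-c}$ plays.

*Proof outline.* The full proof is in Appendix A. Bessel's inequality shows that $\dim E_i\le16\Lambda^2$ at all times. By Brouwer's theorem, the searching agents always have guesses that are correct given those of the content agents. Since the dimension is bounded, they land near such guesses with probability $\mathrm{poly}(\tau)$. In that event a subspace grows, or a content agent starts searching, or everyone passes. The slowly rising tolerances $\tau_k$ make the state in which all agents are content absorbing, despite the noise. ∎

**Corollary 3.1 (Learning below the threshold).** Let $\epsilon,\delta\in(0,\frac12]$.

1. If all $f_i$ are standard and $\lambda_i<\lambda_c(f_i)$, then with probability $1-\delta$ the agents reach and keep an $\epsilon$-GQRE within $n(\epsilon\delta)^{-C}$ plays. The constant $C$ depends only on $N$ and the behaviors.
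2. If all agents are diffuse, with arbitrary divergences, the same holds within $C(\epsilon,\delta)\,n$ plays.

In both cases the number of policy updates is bounded independently of $n$.

*Proof.* Part 1 combines Theorem 3.1 with Proposition 2.1.

For part 2, take $B$ from Lemma 2.1 at accuracy $\epsilon/3$, and let $\mu=2\epsilon/(3B)$. Each agent runs Algorithm 1 at accuracy $\epsilon/3$ with the penalty $f_i+\frac\mu2\|p\|^2$. This penalty is $\mu$-strongly convex, so the response is $\lambda_i/\mu$-Lipschitz. The response to $0$ is uniform, so Assumption 2.1 holds with $L=1+\bar\lambda/\mu$.

A density bounded by $B$ has $\|p\|^2\le B$. Hence the modified value is at least $\Phi(v)-2\epsilon/3$. The added term is nonnegative, so an $\epsilon/3$-response for the modified penalty is an $\epsilon$-response for $f_i$. ∎

**Remark 3.1.** (i) For logit agents, part 1 applies at every fixed $\lambda$, including in Jordan's game. This is consistent with Hart and Mas-Colell (2003), whose impossibility theorem concerns deterministic dynamics without memory. (ii) Using $\lceil J/\epsilon\rceil M_k$ plays at step $t=J$ leaves the analysis unchanged. All but an $\epsilon$ fraction of each epoch is then played at the reported profile, up to the exploration $\theta_k$. (iii) The bound in part 2 cannot be turned into a running time polynomial in $1/\epsilon$ for all diffuse agents, unless PPAD is tractable, because smooth NE is PPAD-hard at inverse-polynomial accuracy (Daskalakis et al., 2023, Theorem 6.4).

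## 4 Hardness Results

We use three results on approximate NE of $m\times m$ games with payoffs in $[0,1]$.

- **(H1)** For some constant $\eta>0$, finding an $\eta$-NE by a randomized method requires $m^{2-o(1)}$ payoff queries. It also requires $m^{2-o(1)}$ bits of communication when each player knows its own payoffs (Göös and Rubinstein, 2018).
- **(H2)** For some constant $\eta>0$, finding an $\eta$-NE requires time $m^{\log^{1-o(1)}m}$, assuming the Exponential Time Hypothesis (ETH) for PPAD (Rubinstein, 2016).
- **(H3)** Finding an $\eta$-NE is PPAD-hard for some $\eta=1/\mathrm{poly}(m)$ (Chen et al., 2009).

**Theorem 4.1 (Two condensing agents).** Let the divergences be arbitrary, and suppose that at least two agents condense. There are $\epsilon>0$ and an integer $n_0$ such that the following hold as $n\to\infty$ through multiples of $n_0$.

1. Any randomized algorithm, even a centralized one, that finds an $\epsilon$-GQRE with probability $2/3$ in every game needs $n^{2-o(1)}$ plays. Agents who know their own payoffs need $n^{2-o(1)}$ bits of communication.
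2. Under ETH for PPAD, finding an $\epsilon$-GQRE takes time $n^{\log^{1-o(1)}n}$.

The proof is in Appendix B. For two agents with the same behavior, Corollary 3.1 and Theorem 4.1 form a complete dichotomy. Either $O(n)$ plays suffice at every fixed accuracy, or some fixed accuracy needs $n^{2-o(1)}$ plays. No divergence and no value of $\lambda$ lies in between.

For standard divergences we can also locate the case of a single condensing agent.

**Theorem 4.2 (Mixed populations).** Fix $N$ agents with standard divergences and $\lambda_i\ne\lambda_c(f_i)$. Let $h$ be the number of agents with $\lambda_i>\lambda_c(f_i)$.

1. If $h=0$, an $\epsilon$-GQRE can be found in randomized time $\mathrm{poly}(n,1/\epsilon)$.
2. If $h\ge1$, finding an $\epsilon$-GQRE is PPAD-hard for some $\epsilon=1/\mathrm{poly}(n)$.
3. If $h=1$, an $\epsilon$-GQRE can be found in time $n^{O(1/\epsilon^2)}$. If $h\ge2$, then under ETH for PPAD some constant $\epsilon$ admits no polynomial-time algorithm.

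The proof is in Appendix C. In part 2 the other agents may have arbitrarily small $\lambda_i>0$. One of them faintly imitates the condensing agent, which then plays a hard game against its own reflection.

## 5 Conclusions

Whether GQRE is learnable in all general-sum games is decided by the behaviors of the agents, through a threshold that can be read off from each divergence. Below it, independent learners reach equilibrium from their own payoffs, without monotonicity or uniqueness. Above it, the hardness of NE returns. Two questions remain open: the best exponent in Theorem 3.1, and the dependence on $\epsilon$ exactly at $\lambda_c$.

## A Proof of Theorem 3.1

For a profile of vectors write $\|w\|=\max_i\|w_i\|$. Densities have norm at least $1$, so $L\ge1$ and $\Lambda\ge2$. The parameters satisfy
$$\tau/4<r_J\le\tau/2,\qquad4\nu_k\le r_J,\qquad\Gamma\nu_k\le\tau/8,\qquad2\Gamma\nu_k\le\tau_{k+1}-\tau_k.\tag{3}$$

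Let $D_i(w)=\bigotimes_{j\ne i}R_j(w_j)$ be the joint density of the opponents of $i$. Define the operator
$$(T_iD)(a)=\langle u_i(a,\cdot),D\rangle.$$
The true payoff vector under beliefs $w$ is then $V_i(w)=T_iD_i(w)\in[0,1]^n$. Changing one tensor factor at a time, and using $\|T_i\|\le1$, we get
$$\|V_i(w)-V_i(w')\|\le\|D_i(w)-D_i(w')\|\le\Lambda\|w-w'\|.\tag{4}$$

**Lemma A.1 (Estimation).** With probability at least $1-\delta/2$, the bound $\|\hat v_i^t-V_i(w^t)\|\le\nu_k$ holds for every agent, step and epoch.

*Proof.* Condition on the past. Exploration by the opponents shifts each coordinate of the mean of $\hat v_i^t$ by at most $N\theta_k=\nu_k/2$. The estimate is the average of $M_k$ independent vectors. Each has one nonzero entry, of size at most $1/\tilde\pi_i(a)\le n/\theta_k$, with $a\sim\tilde\pi_i$. Each such vector $X$ satisfies
$$\mathbb E\|X\|^2\le\frac n{\theta_k},\qquad\|X\|^2\le\frac n{\theta_k^2}.$$
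The centered vector $\bar X$ therefore has $\mathbb E\|\bar X\|^2\le n/\theta_k$ and $\|\bar X\|^2\le4n/\theta_k^2$. Expanding the fourth moment of a sum of independent centered vectors gives
$$\mathbb E\|\hat v_i^t-\mathbb E\hat v_i^t\|^4\le\frac{3n^2}{M_k^2\theta_k^2}+\frac{4n^2}{M_k^3\theta_k^3}\le\frac{4n^2}{M_k^2\theta_k^2},$$
since $M_k\theta_k\ge4$.

To take a union bound over the agents we use the value of $M_k$ with $\delta$ replaced by $\delta/N$; that is, **Algorithm 1 is run with $N M_k$ plays per step**. This changes the count of plays only by the factor $N$. The second-moment bound and Markov's inequality then show that a given estimate deviates from its mean by more than $\nu_k/2$ with probability at most
$$\frac{4n}{NM_k\theta_k\nu_k^2}=\frac{8n}{M_k\nu_k^3}\le\frac{\delta}{2N(J+1)k(k+1)}.$$
Summing over $N$ agents, $J+1$ steps and all $k$ gives $\delta/2$. ∎

From now on we analyze a modified process, in which any estimate violating this bound is replaced by the true vector. It coincides with the real process with probability at least $1-\delta/2$, and in it the bound always holds.

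**Lemma A.2 (Few directions).** At all times, $\dim E_i\le K:=\lfloor16\Lambda^2\rfloor$.

*Proof.* Suppose agent $i$ adds $d_i^t$ in epoch $k$. Since $\|d_i^0\|\le1+\nu_k\le r_0$, we have $t\ge1$. By the choice of $t$, step $t-1$ was not shortened, so $y_i^t=Q_i\hat v_i^{t-1}$. Hence
$$d_i^t=Q_i(\hat v_i^t-\hat v_i^{t-1}).$$
The unit vector $g=d_i^t/\|d_i^t\|$ is orthogonal to $E_i$. By (3),
$$\langle g,V_i(w^t)-V_i(w^{t-1})\rangle\ge\|d_i^t\|-2\nu_k\ge r_t/2.$$
Every agent obeys the step limit, so $\|w^t-w^{t-1}\|\le r_{t-1}=2r_t$. By (4), the left side is at most $\|T_i^*g\|\cdot2\Lambda r_t$. Therefore $\|T_i^*g\|\ge1/(4\Lambda)$.

The vectors $g_1,g_2,\dots$ added over time are orthonormal. For each pure profile $a_{-i}$, Bessel's inequality gives
$$\sum_\ell(T_i^*g_\ell)(a_{-i})^2=\sum_\ell\langle g_\ell,u_i(\cdot,a_{-i})\rangle^2\le1.$$
Averaging over $a_{-i}$ yields $\sum_\ell\|T_i^*g_\ell\|^2\le1$. So there are at most $16\Lambda^2$ such vectors. ∎

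Fix the subspaces. For a profile of guesses $z$, let $e_i(z)=V_i(w^J)-w_i^J$ be the residual that step 2 would produce if every estimate were exact. Let $\hat e_i=\hat v_i^J-w_i^J$ be the residual actually observed.

**Lemma A.3 (Stability).** We have $\|e(z)-e(z')\|\le\Gamma\|z-z'\|$. In epoch $k$ with guesses $z$, we also have $\|\hat e-e(z)\|\le\Gamma\nu_k$.

*Proof.* Compare a run from $z$ whose estimation errors are at most $\nu$ with an exact run from $z'$. Let $\xi=\|z-z'\|$, and let $a_t$ be the distance between the two values of $y^t$. Shortening a step is a projection onto a ball, so it is nonexpansive. By (4),
$$a_{t+1}\le2a_t+\Lambda(a_t+\xi)+\nu.$$
Thus $a_t+\xi+\nu$ grows by a factor of at most $\Lambda+2\le2\Lambda$ per step, starting from $\xi+\nu$. The two residuals differ by at most
$$(\Lambda+1)(a_J+\xi)+\nu\le\Gamma(\xi+\nu).$$
Take $\nu=0$ for the first claim and $z=z'$ for the second. ∎

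Say that the process has *settled* once all agents are content at the end of an epoch.

**Lemma A.4 (Absorption).** If the process settles in epoch $k$, then $\boldsymbol\pi(k')$ is a $9\bar\lambda L\tau^2$-GQRE for every $k'\ge k$.

*Proof.* Every agent passed in epoch $k$, so no subspace changed. In a later epoch $k'$ with the same guesses and subspaces, Lemma A.3 and (3) bound every observed residual by
$$\tau_k+\Gamma\nu_k+\Gamma\nu_{k'}\le\tau_{k+1}\le\tau_{k'}.$$
By induction, all agents pass forever.

In any such epoch, let $v=V_i(w^J)$, and let $\bar w$ be $w_i^J$ clipped to $[0,1]^n$. Then $\|v-\bar w\|\le\|v-w_i^J\|\le3\tau$. Put $p=R_i(\bar w)$ and $p'=R_i(v)$. Since $p$ is optimal for $\bar w$, we have $f_i(p)-f_i(p')\le\lambda_i\langle p-p',\bar w\rangle$. Hence
$$\Phi_i(v)-\big(\lambda_i\langle p,v\rangle-f_i(p)\big)\le\lambda_i\langle p'-p,v-\bar w\rangle\le\lambda_iL\|v-\bar w\|^2,\tag{5}$$
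which is at most $9\bar\lambda L\tau^2$. ∎

**Lemma A.5 (Progress).** Let $q=2^{-N}(\tau/(8\Gamma))^{NK}$. Given any history in which the process has not settled, the next epoch has probability at least $q$ of ending in one of three ways: the process settles, some subspace grows, or the set of searching agents becomes a strict superset of itself.

*Proof.* Let $I\ne\emptyset$ be the set of searching agents, and hold the other guesses fixed. Consider the map
$$(z_i)_{i\in I}\mapsto\big(z_i+P_ie_i(z)\big)_{i\in I}=\big(P_iV_i(w^J)\big)_{i\in I}.$$
It is continuous by Lemma A.3, and it sends the product of the unit balls of the $E_i$ into itself. By Brouwer's theorem there is a $z^*$ with $P_ie_i(z^*)=0$ for all $i\in I$.

Call the draw *good* if $\|P_ie_i(z)\|\le\tau/4$ for all $i\in I$. With $\sigma=\tau/(8\Gamma)$, Lemma A.3 shows that this holds whenever $\|z-z^*\|\le2\sigma$. The ball of radius $\sigma$ about $(1-\sigma)z_i^*$ lies in the unit ball and within $2\sigma$ of $z_i^*$. By Lemma A.2, the draw is therefore good with probability at least $\sigma^{NK}$.

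After a good draw, $\|P_i\hat e_i\|\le\tau/2$ for $i\in I$. Also $Q_i\hat e_i=d_i^J$. There are three cases.

- Some $i\in I$ fails. Then $\|d_i^J\|>\tau/2\ge r_J$, so its subspace grows.
- All of $I$ passes and some other agent fails. With probability at least $2^{-N}$ all of $I$ keeps searching, and the searching set grows.
- Everyone passes. With probability at least $2^{-N}$ all of $I$ becomes content, and the process settles. ∎

**Completing the proof.** Divide time into blocks of $N$ epochs. A nonempty set of agents cannot grow $N$ times in a row. So, given the past, each block that starts before settling has probability at least $q^N$ of settling the process or enlarging a subspace. By Lemma A.2 there are at most $NK$ enlargements in total.

Take $NK+1$ consecutive groups, each of $\lceil q^{-N}\log(2(NK+1)/\delta)\rceil$ blocks. With probability at least $1-\delta/2$, every group that starts before settling contains such a block. The process has then settled by epoch
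$$k^*=N(NK+1)\Big\lceil q^{-N}\log\frac{2(NK+1)}{\delta}\Big\rceil.$$
Lemmas A.1 and A.4 give the guarantee.

Finally, $\Gamma=\tau^{-O(\log\Lambda)}$, so $q^{-N}=\tau^{-O(N^2\Lambda^2\log\Lambda)}$. Epoch $k$ uses $O(N^2nJ^2k^8\Gamma^3/(\delta\tau^3))$ plays. Summing over $k\le k^*$ gives the stated bounds. ∎

## B Proof of Theorem 4.1

Let agents $1$ and $2$ condense. Apply Lemma 2.1(2) to both, obtaining vectors $b_1,b_2$ of lengths $d_1,d_2$. Use the smaller of the two values of each of $\beta$, $\zeta$ and $\epsilon_0$. Let $\eta$ be a constant for which (H1) and (H2) hold, and set
$$\epsilon=\min\Big\{\epsilon_0,\ \tfrac12\,\eta\beta\zeta^2\min(\lambda_1,\lambda_2)\Big\}.$$
Let $s$ work for both agents at this $\epsilon$. Let $n_0\ge1/s$ be a multiple of $d_1d_2$.

Given an $m\times m$ game $(X,Y)$, put $n=n_0m$ and $S=[m]$, and clone $b_1,b_2$ to length $n$. Define
$$u_1(a_1,a_2)=\begin{cases}b_1(a_1),&a_1\notin S,\\ 1-\beta,&a_1\in S,\ a_2\notin S,\\ 1-\beta+\beta X(a_1,a_2),&a_1,a_2\in S.\end{cases}$$
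Define $u_2$ symmetrically from $b_2$ and $Y$. Any other agents have zero payoffs and affect nobody.

Let $\boldsymbol\pi$ be an $\epsilon$-GQRE. Both payoff vectors have the form required in Lemma 2.1(2), so $\pi_1(S),\pi_2(S)\ge\zeta$. Let $x$ and $y$ be $\pi_1$ and $\pi_2$ conditioned on $S$. On $S$ we have $v_1=1-\beta+\beta\pi_2(S)Xy$, so (1) gives
$$\lambda_1\beta\,\pi_1(S)\,\pi_2(S)\Big(\max_a(Xy)_a-x^\top Xy\Big)\le2\epsilon.$$
The same holds for agent $2$. Hence $(x,y)$ is an $\eta$-NE of $(X,Y)$.

Each play of the new game is simulated by at most one query to $(X,Y)$. The payoff $u_1$ depends only on $X$, and $u_2$ only on $Y$. The construction takes polynomial time, and $n=O(m)$. Both claims now follow from (H1) and (H2). ∎

## C Proof of Theorem 4.2

### C.1 No agent above the threshold

Simulate Algorithm 1 using the payoff table, and apply Corollary 3.1(1). Each policy update needs one convex program and linear algebra with at most $K$ vectors.

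Finite precision suffices. Store the added directions as unnormalized rational vectors, so that the projections are exact. Draw the guesses from a fine grid, compute the responses to inverse-polynomial accuracy, and round down the factors that shorten steps. An error in a response counts as estimation error. An error in a shortened step enters Lemma A.3 in the same way, and does not affect Lemma A.2. Both are absorbed by sampling to accuracy $\nu_k/2$.

### C.2 At least one agent above the threshold

We first show that any standard agent responds linearly to small signals. Constants in $O(\cdot)$ depend only on the behaviors.

**Lemma C.1.** Let $f$ be standard, let $\lambda>0$, and let $\theta$ be small enough. Suppose $v\in[0,\theta]^n$ and $\epsilon\le\theta^4/n$. Then every $\epsilon$-response to $v$ satisfies
$$p(a)-p(a')=c\,\big(v(a)-v(a')\big)+O(\theta^2)\quad\text{for all }a,a',$$
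where $c$ lies between two positive constants.

*Proof.* Let $p^*$ be an exact response. The optimality conditions (6) and (7) of Appendix D have the common form
$$\psi(p^*(a))-\psi(p^*(a'))\le\lambda'\big(v(a)-v(a')\big)\quad\text{whenever }p^*(a)>0.$$
For a $\phi$-divergence, $\psi=\phi'$ and $\lambda'=\lambda$. For Rényi, $\psi(t)=-\frac\alpha{1-\alpha}t^{\alpha-1}$ and $\lambda'=\lambda Z(p^*)\in[\lambda e^{-\lambda},\lambda]$. In both cases $\psi$ is smooth on $(0,\infty)$ with $\psi'>0$.

Some entry of $p^*$ is at least $1$ and some entry is at most $1$. Comparing with these shows $|\psi(p^*(a))-\psi(1)|\le\lambda\theta$ for all $a$. So $p^*=1+O(\theta)$, and the inequalities are equalities. Taylor expansion gives the claim for $p^*$, with $c=\lambda'/\psi'(1)$.

On densities bounded by $2$, the penalty is strongly convex in $\|\cdot\|$ with a constant modulus (Appendix D). An $\epsilon$-response in this region is therefore within $O(\sqrt{n\epsilon})=O(\theta^2)$ of $p^*$ in every coordinate. The set of $\epsilon$-responses is convex and contains $p^*$, so it cannot leave the region. ∎

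**A symmetric problem.** By (H3), it is PPAD-hard to find, for $H\in[0,1]^{m\times m}$ and a suitable $\eta=1/\mathrm{poly}(m)$, a distribution $x$ with
$$\mathrm{reg}(x):=\max_j(Hx)_j-x^\top Hx\le\eta.$$
To see this, rescale a game $(X,Y)$ to have entries in $[\frac12,1]$, and take $H=\begin{pmatrix}0&X\\Y^\top&0\end{pmatrix}$. If one block of $x$ has mass $t\le\frac18$, then $\mathrm{reg}(x)\ge(1-t)(\frac12-2t)>\frac15$. Otherwise the two normalized blocks form a $10\,\mathrm{reg}(x)$-NE.

**The reduction.** We use a weak form of the imitation games of McLennan and Tourky (2010). Let $\lambda_1>\lambda_c(f_1)$, and fix a rational $\beta>0$ with $\lambda_1(1-2\beta)>\lambda_c(f_1)$. Let $2m$ divide $n$, and put $S=[m]$. Split the actions of agent $2$ into $2m$ equal groups $G_\ell^+,G_\ell^-$ with $\ell\in[m]$. The payoffs are:

- Agent $2$ receives $\theta$ if $a_1=\ell\in S$ and $a_2\in G_\ell^+$, and $0$ otherwise.
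- Agent $1$ receives $1-\beta\pm\beta H_{j\ell}$ if $a_1=j\in S$ and $a_2\in G_\ell^\pm$, and $0$ if $a_1\notin S$.
- All other agents receive $0$.

Let $\boldsymbol\pi$ be an $\epsilon$-GQRE with $\epsilon=\theta^4/n$. We have $v_1\ge1-2\beta$ on $S$. By (8) in Appendix D, applied with rationality $\lambda_1(1-2\beta)$, the value $\Phi_1(v_1)$ is at least a positive constant for large $n$. Since $\lambda_1\pi_1(S)\ge\Phi_1(v_1)-\epsilon$, so is $\pi_1(S)$. Let $x$ be $\pi_1$ conditioned on $S$.

Lemma C.1 gives
$$\pi_2(G_\ell^+)-\pi_2(G_\ell^-)=\frac{c\,\theta\,\pi_1(\ell)+O(\theta^2)}{2m}.$$
Therefore, for $j\in S$,
$$v_1(j)=1-\beta+\frac{\beta c\,\theta\,\pi_1(S)}{2m}(Hx)_j+O(\theta^2).$$

Next, rearranging the mass of $\pi_1$ inside $S$ changes $f_1$ by $O(mn^{-\gamma})$ for a constant $\gamma>0$, provided $mn^{-\gamma}$ is small. There are two cases.

- A standard $\phi$-divergence with finite threshold has $|\phi(t)-\phi'(\infty)t|=O(1+t^{1-\gamma})$. The linear part is unaffected by rearranging, and all densities are at most $n$.
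- For Rényi, $Z$ changes by at most $mn^{\alpha-1}$. It is bounded below by a constant because $f_1(\pi_1)\le\lambda_1+\epsilon$.

Choose $n$ so that $mn^{-\gamma}\le\theta^2$. Compare $\pi_1$ with the strategy that moves all its mass in $S$ to the best action of $S$. This yields $\max_Sv_1-x\cdot v_1=O(\theta^2)$. By the formula for $v_1$, we get $\mathrm{reg}(x)=O(m\theta)$.

Taking $\theta$ to be a small constant times $\eta/m$ solves the symmetric problem. Both $n$ and $1/\epsilon$ are polynomial in $m$, which proves part 2.

### C.3 Exactly one agent above the threshold

The claim for $h\ge2$ is Theorem 4.1(2). Suppose now that only agent $1$ is above its threshold, so that the others have $L$-regular responses. A GQRE $\boldsymbol\pi^*$ exists by Rosen (1965).

Draw $T$ pure profiles $a^1,\dots,a^T$ independently from $\boldsymbol\pi^*$. For $i\ge2$, set $w_i=\frac1T\sum_tu_i(\cdot,a^t_{-i})$. Then
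$$\mathbb E\sum_{i\ge2}\|w_i-v_i(\boldsymbol\pi^*)\|^2\le N/T.$$
So for some list of profiles, each of these errors is at most $\rho=\sqrt{N/T}$. Let $\pi_i=R_i(w_i)/n$ for $i\ge2$. Its $\ell_1$ distance from $\pi_i^*$ is at most $L\rho$. Hence $\pi_1=\pi_1^*$ satisfies both of the following conditions:

- $\pi_1$ is a $2\lambda_1NL\rho$-response to $v_1(\pi_{-1})$;
- $\|v_i(\pi_1,\pi_{-1})-w_i\|\le2NL\rho$ for all $i\ge2$.

Both conditions are convex in $\pi_1$. By (5), any $\pi_1$ that meets them to additive accuracy $\rho$ gives an $O(\rho)$-GQRE. Take $T=O(1/\epsilon^2)$, enumerate all $n^{NT}$ lists, and solve the convex problem for each. ∎

## D Examples of Penalty Functions and Their Thresholds

This appendix proves Proposition 2.1.

### D.1 Bounded density below the threshold

Consider a $\phi$-divergence with $\lambda<\phi'(\infty)-\phi'_-(1)$, and let $p$ be a response to $v\in[0,1]^n$. Moving mass from $a$ to $a'$ cannot help, so
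$$\phi'_-(p(a))-\phi'_+(p(a'))\le\lambda\big(v(a)-v(a')\big)\quad\text{whenever }p(a)>0.\tag{6}$$
Unless $p\equiv1$, choose $a'$ with $p(a')<1$. Then $\phi'_-(p(a))\le\phi'_-(1)+\lambda<\phi'(\infty)$. Hence $p\le B$ for some $B$ independent of $n$ and $v$.

For Rényi, put $\lambda^*=\alpha/(1-\alpha)$. A response has full support, because $t^\alpha$ has infinite slope at $0$. Stationarity says that $\lambda v(a)+\lambda^*p(a)^{\alpha-1}/Z$ is constant in $a$. Averaging against $\pi$ identifies the constant:
$$\lambda v(a)+\lambda^*p(a)^{\alpha-1}/Z=\lambda\,\pi\cdot v+\lambda^*.\tag{7}$$
Since $\Phi(v)\ge0$, we have $f(\pi)\le\lambda$, and so $e^{-\lambda}\le Z\le1$. If $\lambda<\lambda^*$, then (7) gives $p(a)^{\alpha-1}\ge e^{-\lambda}(1-\lambda/\lambda^*)$. Again $p\le B$.

In both cases $\omega(s)\le\lambda Bs$, so the agent is diffuse.

### D.2 Regular responses

On densities bounded by $B$, a standard divergence is $\mu$-strongly convex in $\|\cdot\|$. For a $\phi$-divergence, take $\mu=\inf_{(0,B]}\phi''>0$. For Rényi, the Hessian dominates $-\nabla^2Z/((1-\alpha)Z)$, so we may take $\mu=\alpha B^{\alpha-2}$.

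Let $p,p'$ be responses to $v,v'$. Adding their optimality inequalities gives
$$\mu\|p-p'\|^2\le\lambda\langle p-p',v-v'\rangle.$$
So the response is unique and $\lambda/\mu$-Lipschitz. The response to $0$ is uniform, and therefore $L=1+\lambda/\mu$ works.

### D.3 Condensation above the threshold

Let $\lambda^*$ be the claimed threshold, and suppose $\lambda>\lambda^*$. Let $v$ be the indicator of one action. Put mass $x$ on that action and spread the rest uniformly. As $n\to\infty$, the penalty tends to $\phi(1-x)+x\phi'(\infty)$ for a $\phi$-divergence, and to $-\frac\alpha{1-\alpha}\log(1-x)$ for Rényi. Both equal $\lambda^*x+o(x)$. Fixing a small $x$ shows that
$$\liminf_{n\to\infty}\Phi(v)>0=\Phi(0).\tag{8}$$
Hence the agent condenses. ∎

### D.4 Wasserstein penalty

The $W_1$ distance to the uniform strategy is not permutation invariant. However, the proofs of Corollary 3.1(2) and Theorem 4.1 use invariance only through the conclusions of Lemma 2.1, which we can check directly.

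*Ground distance $|a-a'|$.* A response has cost at most $\lambda$, so at most $\lambda/r$ of its mass travels farther than $r$. Leaving that mass in place gives a $\lambda^2/r$-response with density at most $2r+1$. Thus part 1 of Lemma 2.1 holds for every $\lambda$.

*Ground distance $|a-a'|/n$.* Take $b=0$, $\beta=\frac12$, $s=\epsilon$ and $x=\min(\lambda/4,1)$. Moving the mass of the first $\lceil xn\rceil$ actions to action $1$ shows that $\Phi(v)\ge\lambda x/4$. So $\pi(S)\ge x/8$ when $\epsilon\le\lambda x/8$. Rearranging mass within $S$ changes the cost by at most $\epsilon$, which gives the second bound in (1). Thus part 2 holds for every $\lambda>0$.

## E Proof of Lemma 2.1

The value $\Phi$ is monotone in $v$ and $\lambda$-Lipschitz in the maximum norm. We need two further facts.

**(a) Ordered responses.** Take any response, sort it in the order of $v$, and average it over each level set of $v$. By symmetry and convexity, the result is still a response. It is a nondecreasing function of $v$. If $v$ attains its maximum on a fraction at least $s$ of the actions, this response has density at most $1/s$.

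**(b) Dependence on the distribution only.** By (a), a cloned payoff vector has a response that is itself a clone. So cloning does not change $\Phi$. Any two vectors can be cloned to a common length and sorted. Hence $\Phi(v)$ depends only on the empirical distribution of the entries of $v$, and it is monotone in the stochastic order.

### E.1 Diffuse agents

Choose $s\in(0,1)$ with $\omega(s)\le\epsilon$. Let $t$ be the $\lceil sn\rceil$-th largest entry of $v$, and put $v'=\min(v,t)$. This changes fewer than $sn$ entries, so $\Phi(v')\ge\Phi(v)-\epsilon$. By (a), $v'$ has a response with density at most $1/s$. Since $v\ge v'$, it is an $\epsilon$-response to $v$.

### E.2 Condensing agents

**Step 1: A limiting distribution.** There are pairs $v_k,v_k'$ that differ on a vanishing fraction of actions, with $\Phi(v_k)-\Phi(v_k')$ bounded below by a positive constant. Round all entries to a sufficiently fine rational grid in $[0,1]$. The gap remains at least $5\kappa$ for some $\kappa>0$. Along a subsequence, both empirical distributions converge to a common distribution $P$ on the grid. Let $t^*$ be the largest point of its support.

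**Step 2: A fixed background.** For a large integer $d$, let $b\in[0,1]^d$ be the nonincreasing grid vector with maximum $t^*$ in which, for each grid point $t\le t^*$, the fraction of entries at least $t$ equals
$$\min\Big\{1,\ \frac{\lfloor d\,P([t,1])\rfloor+1}{d}\Big\}.$$
By (a), $b$ has a response with density at most $1/P(\{t^*\})$. After cloning and sorting, the mean of $(b-v_k')_+$ is at most $1/d+o(1)$. Using that response against $v_k'$ gives
$$\Phi(b)-\Phi(v_k')\le\frac{\lambda\,(1/d+o(1))}{P(\{t^*\})}.$$
Fix $d$ so that this is at most $\kappa$ for all large $k$.

For rational $s\in(0,1/d]$ and $t\in[t^*,1]$, clone $b$ and raise the first fraction $s$ of its entries from $t^*$ to $t$. Let $g(s,t)$ be the value of the resulting vector, which is well defined by (b). For fixed $s$ and $t=1$, this vector stochastically dominates $v_k$ for all large $k$. Therefore
$$g(s,1)\ge\Phi(b)+4\kappa\quad\text{for every such }s.\tag{9}$$
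Since $g(s,t^*)=\Phi(b)$, it follows that $\lambda(1-t^*)\ge4\kappa$. Choose a rational $\beta\in(0,\kappa/\lambda]$, so that $1-\beta>t^*$. Set $\epsilon_0=\kappa$ and $\zeta=2\kappa/\lambda$.

**Step 3: One action is worth as much as a small set.** The function $g$ is nondecreasing in $s$ and $\lambda$-Lipschitz in $t$. So it converges as $s\downarrow0$, uniformly in $t$. Given $\epsilon\le\kappa$, choose $s\le1/d$ such that $g(s,t)-g(s',t)\le\epsilon$ for all rational $s'\in(0,s]$ and all $t$.

Let $v$ and $S$ be as in the lemma, and put $t=\max_Sv$. Let $\bar v$ be $v$ with every entry in $S$ raised to $t$. By monotonicity and (9),
$$\Phi(v)\ge g(1/n,t)\ge\Phi(b)+3\kappa,\qquad\Phi(\bar v)\le g(s,t)\le\Phi(v)+\epsilon.$$

Now let $\pi$ be an $\epsilon$-response to $v$. Using $\pi$ against the clone of $b$ gives $\Phi(b)\ge\Phi(v)-\epsilon-\lambda\pi(S)$, so $\pi(S)\ge\zeta$. Using $\pi$ against $\bar v$ gives
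$$\lambda\,\pi\cdot(\bar v-v)\le\Phi(\bar v)-\Phi(v)+\epsilon\le2\epsilon.$$
These are the two bounds in (1). ∎
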